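# Cokriging models for which the equispaced design is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta, Mukhopadhyay and Keith showed that the equispaced design is G- and I-optimal for collocated cokriging on an interval under two hypotheses. The cross-covariance must be linearly dependent on the primary covariance, and the primary variable must be an Ornstein–Uhlenbeck process. This article shows that each hypothesis is necessary once the other is granted. More generally, under mild regularity conditions and for any number of variables, we determine all isotropic models in which the equispaced design is optimal at every sample size and range. They are those in which the primary variable is a sum of Ornstein–Uhlenbeck processes, each a linear combination of the measured variables and each satisfying the linear dependency condition. The answer is the same for both criteria, for simple and ordinary cokriging, and for pseudo-Bayesian designs. In every other model, equal spacing at any sufficiently fine step is not even asymptotically G-optimal as the region grows. For the Matérn 3/2 covariance its G-efficiency falls below 0.76.

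## 1 Introduction

Cokriging predicts a *primary variable* at unsampled sites from measurements of that variable and of correlated *secondary variables*. In a collocated experiment all variables are measured at the same sites, as in a river survey where one water sample yields several readings. The sites are commonly chosen to minimize the maximum prediction variance (G-optimality) or its integral (I-optimality). For multivariate models this is usually done numerically (Li and Zimmerman, 2015).

Dasgupta, Mukhopadhyay and Keith (2022), hereafter DMK, obtained two exact results for isotropic bivariate models on an interval. If the cross-covariance is a multiple of the primary covariance, cokriging reduces to kriging. If the primary covariance is also exponential, the equispaced design is G- and I-optimal for all parameter values. DMK also list two models, NS2 and NS3, that have an exponential primary covariance but do not reduce. Their design theorems leave these models aside.

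In this article we ask whether the reduction is only a device for computing the criteria, or whether the optimality of equal spacing depends on it. We show that it does. Under the regularity conditions of Section 3, any two of the following statements imply the third:

1. the cross-covariances with the primary variable are multiples of its covariance;
2. the primary covariance is exponential;
3. the equispaced design is optimal for every sample size and every length of the region.

The implication from the first two statements to the third is due to DMK. The contributions here are (i) the other two implications, (ii) the determination of all models satisfying the third statement, in any number of variables, and (iii) a bound on the G-efficiency of the equispaced design in the remaining models. We know of no earlier converse for the G- or I-criterion, even for one variable.

Exact optimality of equal spacing for the Ornstein–Uhlenbeck process goes back to Kiseľák and Stehlík (2008) and Baldi Antognini and Zagoraiou (2010). Dette and Solinus (2026) give explicit designs for several scalar Markov kernels when the end points are free. Sikolya and Baran (2020) found that equal spacing can fail to be I-optimal for the complex Ornstein–Uhlenbeck process. Each of these papers starts from a specified covariance. The theory begun by Sacks and Ylvisaker covers large classes of covariances, but it concerns asymptotic optimality on a fixed interval (Ritter, 2000).

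The linear dependency condition is known in geostatistics as autokrigeability (Wackernagel, 2003; Subramanyam and Pandalai, 2004). Our proofs pass through an exact form of the screening effect (Stein, 2002). The idea that exact screening forces a differential equation on the covariance is familiar from the study of Markov and reciprocal processes (Doob, 1942; Jamison, 1970). Here screening has to be deduced from optimality, and the G-criterion yields it only on a lattice and only at one unknown point of each gap.

Sections 2 and 3 describe the models and the covariance functions. Section 4 classifies the models with exact screening, and Section 5 contains the design results. Section 6 applies them to the covariances listed by DMK, and Section 7 concludes. Technical estimates are in the appendices.

## 2 Cokriging models and design criteria

Let $Z=(Z_1,\dots,Z_p)^T$, $p\ge1$, be a second-order stationary process on $\mathbb R$ with covariance $C(h)=\mathrm{Cov}(Z(x+h),Z(x))$. The primary variable is $Z_1=a^TZ$, where $a=(1,0,\dots,0)^T$. Rescaling $Z_1$ and orthonormalizing the other variables does not affect the design problem, so we take $C(0)=I$.

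All variables are observed at $0=x_0<x_1<\dots<x_n=L$. As in DMK, the two end points are fixed. A design is written $\xi=(d_1,\dots,d_n)$ with $d_i=x_i-x_{i-1}$, so that $n$ counts gaps. The equispaced design with step $d$ and length $L=nd$ is $\xi_{n,d}$.

Let $\Sigma$ have blocks $C(x_j-x_k)$ and let $c(x)$ have blocks $C(x-x_j)a$. In simple cokriging the mean is known and taken to be zero. The predictor is $\sum_j\lambda_j(x)^TZ(x_j)$, with
$$\lambda(x)=\Sigma^{-1}c(x),\qquad MSPE_{sck}(x)=1-c(x)^T\Sigma^{-1}c(x).$$
In ordinary cokriging all $p$ means are unknown constants, and the weight vectors must sum to $a$. Let $F$ be the column of $n+1$ identity blocks, and put
$$\Omega=F^T\Sigma^{-1}F,\qquad N=\Sigma^{-1}F\Omega^{-1},\qquad r(x)=a-\sum_j\lambda_j(x).$$
The weights are then $\lambda_j(x)+N_jr(x)$, and
$$MSPE_{ock}(x)=MSPE_{sck}(x)+r(x)^T\Omega^{-1}r(x).$$

In either model, a design is G-optimal if it minimizes $SMSPE=\sup_{[0,L]}MSPE$ among designs with the same $n$ and $L$. It is I-optimal if it minimizes $IMSPE=\int_0^LMSPE(x)\,dx$. This gives four criteria. None depends on the true mean, which we set to zero.

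## 3 Multivariate covariance functions

We use three conditions.

**(A1)** The covariance is isotropic, $C(h)=C(-h)$, and has an integrable spectral density matrix $f$, so that $C(h)=\int e^{i\omega h}f(\omega)\,d\omega$. The smallest eigenvalue of $f$ is bounded away from zero on each bounded interval.

**(A2)** On $(0,\infty)$, $C$ is continuously differentiable, and it is infinitely differentiable outside a finite set.

**(A3)** $C'$ is integrable near $0$, and $\|C(h)\|+\|C'(h)\|=O(h^{-q})$ as $h\to\infty$ for some $q>2$.

Conditions (A1) and (A2) are assumed throughout. Condition (A3) is needed only for the I-criterion. By (A1), $C$ is continuous and tends to zero at infinity, every $C(h)$ is a symmetric matrix, and $\Sigma$ is positive definite for every design.

The *linear dependency condition* says that each $C_{k1}$ is a multiple of $C_{11}$. In our normalization it reads $C(h)a=C_{11}(h)a$.

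**Definition 3.1.** The model is *decomposable* if $a=u_1+\dots+u_m$, where the $u_l$ are nonzero and
$$C(h)u_l=e^{-\theta_l|h|}u_l\quad\text{for all }h,$$
with distinct $\theta_1,\dots,\theta_m>0$.

The $u_l$ are orthogonal, because $C(h)$ is symmetric. Thus $Z_1$ is the sum of the uncorrelated Ornstein–Uhlenbeck processes $X_l=u_l^TZ$, each of which satisfies the linear dependency condition.

For $p=2$ there are two possibilities. The case $m=1$ is the generalized Markov-type model of DMK with an exponential primary covariance. In the case $m=2$, $Z_1=X_1+X_2$ and $Z_2=\beta_1X_1+\beta_2X_2$ with $\beta_1\ne\beta_2$.

**Lemma 3.1.** *Any two of the following imply the third: (i) linear dependency holds; (ii) $C_{11}$ is exponential; (iii) the model is decomposable.*

*Proof.* Statements (i) and (ii) give (iii) with $m=1$. Under (iii), $C_{11}(h)=\sum_l|u_l|^2e^{-\theta_l|h|}$, so (ii) forces $m=1$, which gives (i). Under (i) and (iii), $u_1^TC(h)a$ equals both $C_{11}(h)|u_1|^2$ and $e^{-\theta_1|h|}|u_1|^2$, which gives (ii). ∎

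## 4 Reduction of cokriging to the two nearest sites

Fix $d>0$. Let $H$, $H^+$ and $H^-$ be the closed linear spans of the components of $Z(jd)$ for $j\in\mathbb Z$, $j\ge0$ and $j\le1$, respectively. For $x\in[0,d]$, let $v(x)$, $v^+(x)$ and $v^-(x)$ be the squared distances from $Z_1(x)$ to these spaces.

Thus $v$ is the prediction variance in a central gap of a long equispaced design, and $v^\pm$ are the variances in its two end gaps. These functions are continuous and vanish at $0$ and $d$. They satisfy $v\le v^\pm$, and isotropy gives $v^-(x)=v^+(d-x)$. Put
$$M(d)=\max v,\qquad M^+(d)=\max v^+=\max v^-.$$

**Lemma 4.1.** *Suppose that $M^+(d)=M(d)$, and let $\delta=d/2$. Then there are $y\in[0,\delta)$ and $s\in\mathbb R^p$ such that*
$$[C(t+y)+C(t-y)]\,a=[C(t+\delta)+C(t-\delta)]\,s\qquad\text{for }t=\delta,3\delta,5\delta,\dots\tag{1}$$

*Proof.* Choose a maximizer $x\in(0,d)$ of $v$. Then
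$$v(x)\le v^\pm(x)\le M^+(d)=v(x).$$
So the projection of $Z_1(x)$ on $H$ lies in $H^+\cap H^-$. By Appendix A it has the form $\alpha^TZ(0)+\beta^TZ(d)$. The error is orthogonal to $Z(-kd)$ and to $Z(kd+d)$, which gives
$$C(kd+x)a=C(kd)\alpha+C(kd+d)\beta,$$
$$C(kd+d-x)a=C(kd+d)\alpha+C(kd)\beta.$$
Add these equations, and take $t=kd+\delta$, $y=|x-\delta|$ and $s=\alpha+\beta$. ∎

Nothing is known about how $y$ and $s$ vary with $d$, and the next lemma needs no such information.

**Lemma 4.2.** *If (1) holds for a sequence of steps $d\to0$, with $y$ and $s$ depending on $d$, then the model is decomposable.*

*Proof.* We begin with Lidstone's interpolation formula (see Widder, 1942). Let $\mathcal G$ be the Green operator of $-d^2/dz^2$ on $[-\delta,\delta]$ with zero boundary values. Its kernel is positive in the interior. A smooth even function $g$ satisfies $g=g(\delta)-\mathcal Gg''$. Iteration gives
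$$g(y)=\sum_{j=0}^{k}c_j\,g^{(2j)}(\delta)+c_{k+1}\int g^{(2k+2)}\,d\nu.\tag{2}$$
Here $c_j=(-1)^j(\mathcal G^j1)(y)$, which is nonzero because $y<\delta$. The measure $\nu$ is a probability measure on $[-\delta,\delta]$ that does not depend on $g$.

Let $O\subset(0,\infty)$ be the open set on which $C$ is infinitely differentiable. We claim that there are vectors $a_0=a,a_1,a_2,\dots$ with
$$C^{(2j)}(t)\,a=C(t)\,a_j\qquad(t\in O).\tag{3}$$
Suppose that $a_0,\dots,a_k$ have been found. Let $t$ be an odd multiple of $\delta$ with $[t-\delta,t+\delta]\subset O$, and apply (2) to $g(z)=[C(t+z)+C(t-z)]a$. By (1) and (3),
$$[C(t+\delta)+C(t-\delta)]\,w_d=\int g^{(2k+2)}\,d\nu,\qquad w_d=\frac{s-\sum_{j\le k}c_ja_j}{c_{k+1}}.\tag{4}$$
The vector $w_d$ does not depend on $t$.

Fix $t_0\in O$, let $d\to0$ along the sequence, and choose odd multiples $t\to t_0$. The matrix on the left of (4) tends to $2C(t_0)$, and the right side tends to $2C^{(2k+2)}(t_0)a$. Taking first a small $t_0$, for which $C(t_0)$ is invertible, we see that $w_d$ converges to some $a_{k+1}$. Taking then an arbitrary $t_0\in O$ proves (3) for $j=k+1$.

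Let $U$ be the span of the $a_j$. Differentiating (3) twice gives $C''a_j=Ca_{j+1}$ on $O$. For a small $t_0\in O$, the map $A=C(t_0)^{-1}C''(t_0)$ therefore sends $a_j$ to $a_{j+1}$. It preserves $U$, and
$$(C(t)u)''=C(t)Au\qquad(u\in U)\tag{5}$$
on $O$. Since $C'$ and the right side are continuous, (5) holds on all of $(0,\infty)$.

Let $u$ be a possibly complex eigenvector of $A|_U$, with eigenvalue $\mu$. The function $Y(t)=C(t)u$ solves $Y''=\mu Y$, with $Y(0+)=u$ and $Y(t)\to0$ as $t\to\infty$. This is impossible for $\mu\in(-\infty,0]$. Hence $\mu=\theta^2$ with $\operatorname{Re}\theta>0$, and
$$C(t)u=e^{-\theta t}u.$$
A real symmetric matrix has real eigenvalues, so $e^{-\theta t}$ is real for all $t$, and $\theta$ is real.

Finally, suppose that $A|_U$ has a Jordan chain, so that $A\tilde u=\theta^2\tilde u+u$ with $u,\tilde u$ real. By (5), the function $\phi(t)=u^TC(t)\tilde u$ satisfies $\phi''=\theta^2\phi+e^{-\theta t}|u|^2$. By symmetry of $C(t)$, however, $\phi(t)=e^{-\theta t}u^T\tilde u$, so $\phi''=\theta^2\phi$. This contradiction shows that $A|_U$ is diagonalizable. Hence $a$ is a sum of real eigenvectors with distinct eigenvalues, as Definition 3.1 requires. ∎

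## 5 Optimal designs

### 5.1 Decomposable models

Sufficiency follows directly from earlier work. For a single Ornstein–Uhlenbeck process, in both simple and ordinary kriging, the equispaced design is G- and I-optimal. Moreover, for any design the $MSPE$ is largest at the midpoint of a longest gap. These facts are Theorems 5.1, 5.2, 5.5 and 5.6 of DMK and their proofs. The ordinary I-optimality is due to Baldi Antognini and Zagoraiou (2010, Theorem 4.2).

**Theorem 5.1.** *Consider a decomposable model. For every $n$ and $L$, the equispaced design is optimal for all four criteria.*

*Proof.* Extend the vectors $u_l/|u_l|$ to an orthonormal basis. In this basis $C(h)$ is block diagonal, with one scalar block for each $X_l$ and one further block on which $a$ has no component. The error variance and the unbiasedness constraints both split over the blocks. The $MSPE$ is therefore the sum of the kriging variances of $X_1,\dots,X_m$. These have a common maximizer, so both criteria are sums of the corresponding univariate criteria. The equispaced design minimizes every summand. ∎

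### 5.2 G-optimal designs

If the end gaps are predicted worse than the central ones, a bounded number of sites can be moved to the ends at a vanishing cost elsewhere.

**Theorem 5.2.** *Consider simple or ordinary cokriging, and fix $d>0$. Then $SMSPE(\xi_{n,d})\ge M^+(d)$ for every $n$, whereas*
$$\limsup_{n\to\infty}\ \inf_\xi SMSPE(\xi)\le M(d),$$
*where $\xi$ ranges over designs with $n$ gaps on $[0,nd]$. If the model is not decomposable, then for every sufficiently small $d$,*
$$\limsup_{n\to\infty}\frac{\inf_\xi SMSPE(\xi)}{SMSPE(\xi_{n,d})}\le\frac{M(d)}{M^+(d)}<1.\tag{6}$$

*Proof.* On the first gap of $\xi_{n,d}$ we have $MSPE_{ock}\ge MSPE_{sck}\ge v^+$. This proves the lower bound.

For the upper bound, fix $\varepsilon>0$. Let $v_k(x)$ be the simple cokriging variance at $x\in[0,d]$ from the sites $jd$ with $-k\le j\le k+1$. The continuous functions $v_k$ decrease to $v$. By Dini's theorem there is $k\ge1$ with $v_k\le M(d)+\varepsilon$ on $[0,d]$.

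Let $\ell_j(t)$ be the corresponding weights at $x=td$. They are bounded for $t\in[0,1]$. By uniform continuity of $C$, for every $d'$ close enough to $d$,
$$\mathrm{Var}\Big(Z_1(td')-\sum_{j=-k}^{k+1}\ell_j(t)^TZ(jd')\Big)\le M(d)+2\varepsilon\qquad(0\le t\le1).\tag{7}$$
Choose also an integer $g$ such that $\mathrm{Var}(Z_1(h)-Z_1(0))\le\varepsilon$ whenever $|h|\le2d/(g+1)$.

For large $n$, put $n'=n-2kg$ and $d'=nd/n'$, so that $d'\to d$. Divide $[0,nd]$ into $n'$ equal gaps. Then divide each of the first $k$ and the last $k$ of them into $g+1$ equal parts. The resulting design has $n$ gaps.

In the subdivided gaps, the nearest observation of $Z_1$ is an unbiased predictor with error variance at most $\varepsilon$. In every other gap, a translate of the predictor in (7) is available. Hence $SMSPE_{sck}\le M(d)+2\varepsilon$.

For ordinary cokriging, add $(a-\sum_j\ell_j(t))^T\bar Z$ to the predictor in (7), where $\bar Z$ is the average of $Z(0),Z(d'),\dots,Z(n'd')$. This makes it unbiased. Since $C(h)\to0$, the variance of the added term tends to zero uniformly in $t$. As $\varepsilon$ is arbitrary, the upper bound follows.

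If the model is not decomposable, Lemmas 4.1 and 4.2 give $M^+(d)>M(d)$ for all small $d$. This proves (6). ∎

### 5.3 I-optimal designs

The preceding construction does not help for the $IMSPE$, since its cost and its gain are then of the same order. We use the first-order conditions instead. Assume (A3), and put
$$E_n(d)=IMSPE_{sck}(\xi_{n,d}),\qquad E(d)=\int_0^dv(x)\,dx,\qquad B_n(d)=E_n(d)-nE(d).$$
The term $B_n$ is the excess error caused by the two ends. The following lemma is proved in Appendix B.

**Lemma 5.1.** *For every $d$,*
$$\int_0^d(v^+-v)\,dx\le B_n(d)\le b(d):=\sup_nB_n(d)<\infty.$$
*Moreover, $b(d)\to0$ as $d\to\infty$.*

Both versions of the $IMSPE$ are continuously differentiable functions of the gaps (Appendix C). Let $P_{n,i}(d)$ and $P^o_{n,i}(d)$ be the partial derivatives of $IMSPE_{sck}$ and $IMSPE_{ock}$ with respect to $d_i$ at $\xi_{n,d}$. Here the other gaps are held fixed, so $L$ varies with $d_i$. Put $i_n=\lceil n/2\rceil$. The next lemma is proved in Appendix D.

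**Lemma 5.2.** *Let $d$ range over a compact subset of $(0,\infty)$.*

*(a) There is a continuous function $P$ such that $n\,(P_{n,i_n}(d)-P(d))\to0$ uniformly.*

*(b) The quantities $\Delta_{n,i}(d)=n\,(P^o_{n,i}(d)-P_{n,i}(d))$ are bounded uniformly in $n$, $i$ and $d$. For each $d$ they converge to a limit as $\min(i,n-i)\to\infty$.*

**Theorem 5.3.** *Consider simple or ordinary cokriging in a model that satisfies (A3) and is not decomposable. There are $0<d_*<d^*$ such that, for every sufficiently large $n$, the partial derivatives of the $IMSPE$ at $\xi_{n,d}$ are not all equal for some $d\in[d_*,d^*]$. In particular, that design is not I-optimal.*

*Proof.* By Lemmas 4.1 and 4.2, there is a step $d_*$ with $M^+(d_*)>M(d_*)$. At this step $\eta=\int_0^{d_*}(v^+-v)\,dx$ is positive. By Lemma 5.1 we can choose $d^*>d_*$ with $b(d^*)\le\eta/2$. Then
$$B_n(d^*)-B_n(d_*)\le-\eta/2\qquad\text{for all }n.\tag{8}$$

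Suppose that, for infinitely many $n$, the partial derivatives are all equal at every $d\in[d_*,d^*]$. Restrict attention to these $n$. The chain rule gives $E_n'=\sum_iP_{n,i}$. In simple cokriging it follows that $E_n'=nP_{n,i_n}$. In ordinary cokriging, the identity $\sum_iP^o_{n,i}=nP^o_{n,i_n}$ gives
$$E_n'=nP_{n,i_n}+\Delta_{n,i_n}-\frac1n\sum_{i=1}^n\Delta_{n,i}.$$
In both cases Lemma 5.2 shows that $E_n'-nP$ is uniformly bounded and tends to zero pointwise. Integrating,
$$B_n(d^*)-B_n(d_*)=n\Big[\int_{d_*}^{d^*}P(z)\,dz-E(d^*)+E(d_*)\Big]+o(1).$$
The left side is bounded, so the bracket is zero. The left side then tends to zero, contradicting (8).

At an I-optimal design the partial derivatives must be equal, because the only active constraint is $\sum_id_i=L$. ∎

### 5.4 Known and unknown range parameters

To allow an unknown range, consider the covariances $C(\theta h)$ on $[0,1]$. As in DMK, a pseudo-Bayesian optimal design minimizes the prior expectation of the criterion. The prior for $\theta$ is a density supported on an interval $(\theta_1,\theta_2)$ with $0<\theta_1<\theta_2<\infty$.

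**Theorem 5.4.** *Consider any one of the four criteria. Assume (A1) and (A2), and also (A3) if the criterion is an $IMSPE$. The following are equivalent.*

*(a) The equispaced design is optimal for every $n$ and every $L$.*

*(b) For infinitely many $n$, it is optimal for every $L$.*

*(c) For infinitely many $n$, it is pseudo-Bayesian optimal on $[0,1]$ for every prior.*

*(d) The model is decomposable.*

*Proof.* Clearly (a) implies (b). Theorems 5.2 and 5.3 show that (b) implies (d), and Theorem 5.1 shows that (d) implies (a).

The problem for $C(\theta\,\cdot)$ on $[0,1]$ is a rescaling of the problem for $C$ on $[0,\theta]$. So (b) implies (c) by integration. For a fixed design the criterion is continuous in $\theta$. Taking uniform priors that shrink to a point shows that (c) implies (b). ∎

Together with Lemma 3.1, this answers the question of the introduction.

**Corollary 5.1.** *Under the same assumptions, any two of the following imply the third: linear dependency; an exponential primary covariance; optimality of the equispaced design for every $n$ and $L$.*

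**Remark 5.1.** A Schur-convex function of the gaps is minimized by equal gaps. The majorization method used by DMK therefore cannot apply, at all sample sizes and ranges, to any model in our class that is not decomposable.

**Remark 5.2.** Long regions are needed in Theorem 5.4. Take $p=1$ and $C(h)=(1-|h|)_+^2$. The spectral density is $2(\omega-\sin\omega)/(\pi\omega^3)$, and (A1)–(A3) hold. Let $L\le1$, and consider the point at distance $z$ from the left end of a gap of length $d$. The error of linear interpolation there has covariance $-z(d-z)$ with every observation. So linear interpolation is the ordinary kriging predictor, and its variance is $4z(d-z)/d$. The equispaced design is thus G- and I-optimal for all $n$ and all $L\le1$, although the model is not decomposable.

## 6 Illustrations

Table 1 of DMK lists six specific covariance functions. Mat(0.5) and NS1 are decomposable. Each of Mat(1.5), Mat($\infty$), NS2 and NS3 satisfies exactly one of (i) and (ii) in Lemma 3.1, so none of these four is decomposable.

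We take unit variances and write $\lambda_c$ for the correlation at lag zero. Conditions (A1)–(A3) hold for the two Matérn models when $|\lambda_c|<1$. For NS2 we take $0<|\lambda_c|<\alpha<1$, and for NS3 we take $0<\lambda_c^2<2/3$. In these ranges the spectral density matrices are positive definite, and (A1)–(A3) hold again.

**Illustration 6.1.** *Failure of G-optimality at every step.*

We show that (1) has no solution for any $d$ in these four models. Its solvability is unaffected by the normalization of Section 2, so we use the original variables. For $0\le y<\delta$, the function $\psi(\theta)=\cosh(\theta y)/\cosh(\theta\delta)$ has $\psi'<0$ on $(0,\infty)$.

*Case 1.* Mat(1.5) is proportional, with $C_{11}(h)=(1+\theta h)e^{-\theta h}$ for $h\ge0$. Equation (1) reduces to a scalar equation for $C_{11}$. With $\chi(\theta)=\cosh\theta y-s\cosh\theta\delta$, it reads
$$(1+\theta t)\chi(\theta)-\theta\chi'(\theta)=0\qquad(t=\delta,3\delta,\dots).$$
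Hence $\chi(\theta)=\chi'(\theta)=0$. This gives $\psi'(\theta)=0$, which is impossible.

*Case 2.* Mat($\infty$) is proportional, with $C_{11}(h)=e^{-\theta h^2}$. Dividing the scalar equation by $C_{11}(t-\delta)$ and letting $t\to\infty$ gives $s=0$. But its left side is positive.

*Case 3.* NS2 has $C_{11}=C_{22}=e^{-\theta h}$ and $C_{12}=\lambda_ce^{-\alpha\theta h}$. Comparing the coefficients of the two exponentials gives $s=\psi(\theta)a=\psi(\alpha\theta)a$, which is impossible.

*Case 4.* NS3 has $C_{11}=e^{-\theta h}$ and $C_{12}=\lambda_c(1+\theta h)e^{-\theta h}$. The coefficient of $te^{-\theta t}$ in the first row of (1) gives $s_2=0$. The second row is then the equation of Case 1.

So (6) holds for every $d$ in all four models.

For the I-criterion, splitting the integrals at the sites shows that the $IMSPE$ is real analytic in the gaps. By Theorem 5.3, each model has an $n_0$ such that, for every $n\ge n_0$, the partial derivatives are all equal only on a discrete set of steps. Hence on the fixed region $[0,1]$, for every $\theta$ outside a countable set, the equispaced design is not I-optimal for any $n\ge n_0$.

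**Illustration 6.2.** *Relative efficiency for Mat(1.5).*

By proportionality we may take $p=1$, and we may take the process to be Gaussian. Put $\epsilon=\theta d$ and $Y(t)=Z(td)/(2\epsilon^{3/2})$. The pair $(Y,Y')$ is Markov, with
$$dY'=-(\epsilon^2Y+2\epsilon Y')\,dt+dW.$$
As $\epsilon\to0$, its transition laws converge to those of integrated Brownian motion.

Given the values of $Y$ at the integer sites, the slopes $y_j=Y'(j)$ have a tridiagonal precision matrix. Its entries are constant along diagonals except at an end, so it converges in operator norm. The limit is the matrix of the form $4\sum_j(y_j^2+y_jy_{j+1}+y_{j+1}^2)$. With $\rho=2-\sqrt3$, the inverse of this matrix has entries
$$\frac{(-\rho)^{|j-k|}}{4\sqrt3}\ \text{ on }\mathbb Z,\qquad\frac{(-\rho)^{|j-k|}+(-\rho)^{j+k}}{4\sqrt3}\ \text{ on }\{0,1,\dots\}.$$

Given both values and slopes, the limiting variance of $Y(t)$ on $[0,1]$ is $u^3/3$, where $u=t(1-t)$. The slopes enter its conditional mean through $t(1-t)^2y_0-t^2(1-t)y_1$. Therefore, uniformly in $t$,
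$$\frac{v(td)}{4\epsilon^3}\to\frac{u^2}{4\sqrt3}+\frac{(\sqrt3-1)u^3}{6}.$$
The maximum of this limit is $(3\sqrt3-1)/384$, attained at $t=1/2$. For $v^+$, the limit at $t=1/2$ is larger by $(1+\rho)^2/(256\sqrt3)=(6\sqrt3-9)/384$. Hence
$$\limsup_{d\to0}\frac{M(d)}{M^+(d)}\le\frac{3\sqrt3-1}{9\sqrt3-10}<0.751.$$
For each sufficiently small step, the G-efficiency of the equispaced design is thus below 0.76 for all large $n$.

## 7 Concluding remarks

For an Ornstein–Uhlenbeck primary variable, reduction of cokriging to kriging and optimality of equal spacing at all sample sizes and ranges turn out to be the same property of the model. Without that hypothesis, the only further models are those in which the measured variables separate the primary variable into Ornstein–Uhlenbeck components. In all other cases the obstruction is the excess error at the ends of the region.

The results assume a continuous isotropic covariance and fixed end points. They do not cover nugget effects or asymmetric cross-covariances, such as those arising from derivative observations. The corresponding classification on a single fixed region remains open, and Remark 5.2 shows that it must contain more models.

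## Appendix A

We show that $H^+\cap H^-$ is spanned by the components of $Z(0)$ and $Z(d)$. Such intersection properties are classical in prediction theory (Bloomfield, Jewell and Hayashi, 1983).

For a finitely supported sequence $\lambda$, put $\hat\lambda(\omega)=\sum_j\lambda_je^{-ijd\omega}$. Restricting the spectral integral to $|\omega|\le\pi/d$ and using (A1) gives
$$\mathrm{Var}\Big(\sum_j\lambda_j^TZ(jd)\Big)=\int\hat\lambda^*f\hat\lambda\,d\omega\ge\gamma\sum_j|\lambda_j|^2.\tag{9}$$
Here $\gamma>0$ can be chosen uniformly for $d$ in a compact subset of $(0,\infty)$. So the map from a finite sum to its coefficients extends to a bounded map $H\to\ell^2$.

This map is injective. Suppose that finite sums $Y_k$ converge to $Y$ while their coefficients tend to zero in $\ell^2$. Along a subsequence, their trigonometric polynomials tend to zero almost everywhere. Fatou's lemma in the spectral integral then gives
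$$\mathrm{Var}\,Y_k\le\lim_l\mathrm{Var}(Y_k-Y_l)=\mathrm{Var}(Y_k-Y)\to0,$$
so $Y=0$. An element of $H^+\cap H^-$ has zero coefficients for $j<0$ and for $j>1$, and the claim follows.

## Appendix B

We bound the cokriging weights and prove Lemma 5.1. Assume (A3), and fix $\kappa\in(1,q-1)$. Let $J$ be a finite interval of integers or $\mathbb Z$, and let $\Sigma_J=(C((j-k)d))_{j,k\in J}$. The letter $K$ denotes constants independent of $J$, of indices, of $x$, and of $d$ in a given compact set. By (A3) and (9), $\gamma I\le\Sigma_J\le KI$ on $\ell^2$.

Define
$$\|\lambda\|_i^2=\sum_j(1+|j-i|)^{2\kappa}|\lambda_j|^2.$$
We use the conjugation argument of Combes and Thomas (1973). Let $W$ be diagonal with entries $(1+\zeta|j-i|)^\kappa$, where $0<\zeta\le1$. Schur's test gives
$$\|W\Sigma_JW^{-1}-\Sigma_J\|\le\sum_k\big((1+\zeta|k|)^\kappa-1\big)\|C(kd)\|.$$
For small $\zeta$ this is at most $\gamma/2$, by dominated convergence. Then $W\Sigma_JW^{-1}$ has an inverse of norm at most $2/\gamma$, and so $\|\Sigma_J^{-1}\lambda\|_i\le K\|\lambda\|_i$.

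Let $\lambda^J(x)$ be the simple cokriging weights from the sites $jd$, $j\in J$, extended by zero outside $J$. For $i=\lfloor x/d\rfloor$ we have $\|c(x)\|_i\le K$. Hence
$$\sum_j(1+|j-x/d|)^{2\kappa}|\lambda^J_j(x)|^2\le K,\qquad\|(\Sigma_J^{-1})_{jk}\|\le K(1+|j-k|)^{-\kappa}.\tag{10}$$

Let $V_J(x)$ be the corresponding prediction variance, and extend $v=V_{\mathbb Z}$ periodically. Let $\tau$ be the part of $\lambda^{\mathbb Z}(x)$ outside $J$, and put $D_J(x)=\mathrm{dist}(x/d,\mathbb Z\setminus J)$. Then
$$\gamma\|\lambda^J(x)-\lambda^{\mathbb Z}(x)\|_{\ell^2}^2\le V_J(x)-v(x)\le\|\Sigma_{\mathbb Z}\|\,\|\tau\|_{\ell^2}^2\le K(1+D_J(x))^{-2\kappa}.\tag{11}$$
The first inequality follows from Pythagoras' theorem and (9). The second compares $\lambda^J$ with the competing weights $\lambda^{\mathbb Z}-\tau$. The third follows from (10).

*Proof of Lemma 5.1.* Take $J=\{0,\dots,n\}$, so that $B_n(d)=\int_0^{nd}(V_J-v)\,dx$. The integrand is nonnegative, and it is at least $v^+-v$ on $[0,d]$. This gives the lower bound. Integrating (11) gives $b(d)<\infty$.

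Now let $d$ be large. For the rest of this proof the constants are independent of $d$. Both on $\ell^2$ and for each norm $\|\cdot\|_i$, the operator $\Sigma_{\mathbb Z}-I$ has norm at most
$$\sum_{k\ne0}(1+|k|)^\kappa\|C(kd)\|\le Kd^{-q}.$$
For $x\in[id,(i+1)d]$ with $0\le i<n$, let $c^0$ be the part of $c(x)$ with indices $i$ and $i+1$. Then $\|c^0\|_i\le K$ and $\|c(x)-c^0\|_i\le Kd^{-q}$. A Neumann series gives $\|\lambda^{\mathbb Z}(x)-c^0\|_i\le Kd^{-q}$. Since $c^0$ vanishes outside $J$,
$$\|\tau\|_{\ell^2}\le Kd^{-q}(1+\min(i,n-i))^{-\kappa}.$$
Using the second inequality of (11) and summing over the gaps gives $b(d)\le Kd^{1-2q}\to0$. ∎

## Appendix C

We compute the partial derivatives of the $IMSPE$.

Both versions are rational functions of $L$, of the entries of $\Sigma$, and of the integrals $\int_0^Lc\,dx$ and $\int_0^Lcc^T\,dx$. By (A2) and (A3), $C$ is absolutely continuous with $C'\in L^1(\mathbb R)$. Translation is continuous in $L^1$, so these integrals are continuously differentiable in the sites. The same holds for $\Sigma$, because the sites are distinct. Hence both versions are continuously differentiable in the gaps.

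Consider $\xi_{n,d}$ and move the origin to $x_i$. The sites become $jd$ with $j\in J=\{-i,\dots,n-i\}$, and the region becomes $X=[-id,(n-i)d]$. Let $w_j(x)$ be the optimal weights, simple or ordinary, set to zero when $j\notin J$ or $x\notin X$.

Changing $d_i$ by $\varepsilon$ moves the sites with $j\ge0$ by $\varepsilon$. Move each target $x\ge0$ by $\varepsilon$ as well, and keep its old weights. In the ordinary model these weights remain unbiased. Let $Q(\varepsilon)$ be the integral over $x\in X$ of the resulting error variances.

The targets so obtained cover the new region, except possibly for an interval of length $|\varepsilon|$ next to a site, on which the $MSPE$ is $o(1)$. So the new $IMSPE$ is at most $Q(\varepsilon)+o(\varepsilon)$ for both signs of $\varepsilon$, and it equals $Q(0)$ at $\varepsilon=0$. The function $Q$ is differentiable at $0$, because difference quotients of $C$ converge in $L^1$ and the weights are bounded. The two derivatives therefore agree.

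Only covariances between a moved point and an unmoved point change. Hence the derivative is $2\Phi(w)$, where
$$\Phi(w)=\sum_{j<0\le k}\int w_j^TT_{jk}w_k\,dx-\sum_j\int g_j^Tw_j\,dx.\tag{12}$$
Here $T_{jk}=C'((k-j)d)$. The function $g_j(x)$ equals $C'(|x-jd|)a$ if $x<0\le j$ or $j<0\le x$, and is zero otherwise. On the support of $g_j$ we have $|x-jd|\ge|j|d$. Since $q>2$,
$$\sum_{j<0\le k}\|T_{jk}\|+\sum_j\int|g_j|\,dx\le\sum_{l\ge1}l\,\|C'(ld)\|+\sum_j\int_{|j|d}^\infty\|C'(h)\|\,dh\le K.\tag{13}$$

## Appendix D

We prove Lemma 5.2 in the notation of Appendix C. Let $w=\lambda^J\mathbf 1_X$ be the simple cokriging weights, and let $w^\infty=\lambda^{\mathbb Z}$. By (10),
$$|w_j(x)|+|w_j^\infty(x)|\le K(1+|j-x/d|)^{-\kappa}.\tag{14}$$
As $\kappa>1$, the right side has a bounded integral in $x$ and a bounded sum in $j$.

*Proof of (a).* Take $i=i_n$, and put $P(d)=2\Phi(w^\infty)$. For $|j|\le n/8$ we have
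$$\sup_x|w_j(x)-w_j^\infty(x)|\le Kn^{-\kappa}.\tag{15}$$
This follows from (11) when $|x|\le nd/4$, and from (14) otherwise.

We compare $\Phi(w)$ and $\Phi(w^\infty)$ term by term.

- If $k-j\le n/8$, then (15) applies to both indices. The two quadratic terms differ by at most $Kn^{-\kappa}\|T_{jk}\|$.
- If $k-j>n/8$, then every $x/d$ is at distance at least $n/16$ from one of $j$ and $k$. By (14), each of the two quadratic terms is at most $Kn^{-\kappa}\|T_{jk}\|$ in absolute value.
- On the support of $g_j$ we have $|w_j-w_j^\infty|\le Kn^{-\kappa}$. This follows from (15) if $|j|\le n/8$, and from (14) otherwise.

By (13), $|P_{n,i_n}(d)-P(d)|\le Kn^{-\kappa}$. Since $\kappa>1$, this gives the stated convergence. The function $P$ is continuous as a locally uniform limit of continuous functions. ∎

*Proof of (b).* Put $\tilde N_j=nN_j$ for $j\in J$ and $\tilde N_j=0$ otherwise, and set $r=0$ outside $X$. Substituting the ordinary weights $w_j+N_jr$ in (12) gives
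$$\begin{aligned}\tfrac12\Delta_{n,i}={}&\sum_{j<0\le k}\int\Big[w_j^TT_{jk}\tilde N_kr+r^T\tilde N_j^TT_{jk}w_k+\frac1n\,r^T\tilde N_j^TT_{jk}\tilde N_kr\Big]dx\\&-\sum_j\int g_j^T\tilde N_jr\,dx.\end{aligned}\tag{16}$$
By (14), $r$ is bounded. By (10), the blocks of $\Sigma_J^{-1}F$ are bounded. Also $\Omega\ge(n+1)I/K$, so the $\tilde N_j$ are bounded. The uniform bound on $\Delta_{n,i}$ now follows from (13), (14) and $|X|=nd$.

Next fix $d$. The matrix $S=\sum_kC(kd)$ is the limit of $F^T\Sigma_JF/(n+1)$, so it is positive definite by (9). The $k$th block of $R=FS-\Sigma_JF$ is $\sum_{l\notin J}C((k-l)d)$. It is bounded, and it tends to zero as $k$ moves away from the ends of $J$. By (10),
$$(\Sigma_J^{-1}F)_jS-I=(\Sigma_J^{-1}R)_j\to0$$
as $j$ moves away from the ends, uniformly in $J$. Hence $\Omega/n\to S^{-1}$. For each fixed $j$ it follows that $\tilde N_j\to I$ as $\min(i,n-i)\to\infty$.

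Let $r^\infty=a-\sum_jw_j^\infty$, which has period $d$. By (11) and (14), $r(x)-r^\infty(x)\to0$ uniformly as $D_J(x)\to\infty$. Thus, as $\min(i,n-i)\to\infty$, we have $w_j\to w_j^\infty$ and $r\to r^\infty$ pointwise, and
$$\frac1n\int rr^T\,dx\to\int_0^dr^\infty(r^\infty)^T\,dx.$$
Dominated convergence in (16), using (13) and (14), completes the proof. ∎

## References

Baldi Antognini, A. and Zagoraiou, M. (2010). Exact optimal designs for computer experiments via Kriging metamodelling. *J. Statist. Plann. Inference* 140, 2607–2617.

Bloomfield, P., Jewell, N. P. and Hayashi, E. (1983). Characterizations of completely nondeterministic stochastic processes. *Pacific J. Math.* 107, 307–317.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2022). Optimal designs for some bivariate cokriging models. *J. Statist. Plann. Inference* 221. arXiv:2004.13967, whose numbering is used here.

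Dette, H. and Solinus, R. (2026). Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.

Doob, J. L. (1942). The Brownian movement and stochastic equations. *Ann. of Math.* 43, 351–369.

Jamison, B. (1970). Reciprocal processes: the stationary Gaussian case. *Ann. Math. Statist.* 41, 1624–1630.

Kiseľák, J. and Stehlík, M. (2008). Equidistant and D-optimal designs for parameters of Ornstein–Uhlenbeck process. *Statist. Probab. Lett.* 78, 1388–1396.

Li, J. and Zimmerman, D. L. (2015). Model-based sampling design for multivariate geostatistics. *Technometrics* 57, 75–86.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Lecture Notes in Mathematics 1733, Springer.

Sikolya, K. and Baran, S. (2020). On the optimal designs for the prediction of complex Ornstein–Uhlenbeck processes. *Comm. Statist. Theory Methods* 49. arXiv:1808.03444.

Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.* 30, 298–323.

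Subramanyam, A. and Pandalai, H. S. (2004). On the equivalence of the cokriging and kriging systems. *Math. Geol.* 36, 507–523.

Wackernagel, H. (2003). *Multivariate Geostatistics*, 3rd ed. Springer.

Widder, D. V. (1942). Completely convex functions and Lidstone series. *Trans. Amer. Math. Soc.* 51, 387–398.
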